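# The Belief Complexity of Gaussian Process Bandits: Sharp Thresholds for Fully Adaptive Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) bandit algorithms choose actions from a posterior that grows with every observation, and many methods have been proposed to compress it. We determine how far any compression can go without a polynomial loss in regret. Consider kernels whose maximum information gain satisfies $\gamma_n\le n^\alpha$. When the reward is drawn from the GP prior, matching the regret $\tilde O(T^{(1+\alpha)/2})$ of GP-UCB requires $T^{\alpha-o(1)}$ bits of memory in the worst case, and $\tilde O(T^\alpha)$ bits suffice. When the reward has bounded norm in the reproducing kernel Hilbert space (RKHS), the exact memory exponent is $\alpha/(1+\alpha)$. Below either threshold, regret grows by a power of $T$. The lower bounds place no limit on adaptivity or computation, and they also hold for simple regret. The hard prior is an explicit stationary kernel on a one-dimensional grid. The proofs rest on a time–space lower bound for algorithms that may re-measure their input at will, but only with noise.

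## 1 Introduction

Bayesian optimization searches for the maximizer $x^*$ of an unknown function $f:\mathcal X\to\mathbb R$ from noisy evaluations. In round $t$ the learner selects $x_t$ and observes $y_t=f(x_t)+\xi_t$. Its performance is measured by the regret
$$\mathbf{Reg}_T=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).$$

The standard guarantees involve the maximum information gain $\gamma_T$. If $f$ is drawn from a GP, then GP-UCB has regret $\tilde O(\sqrt{T\gamma_T})$ (Srinivas et al., 2012). If $f$ has bounded RKHS norm, elimination methods attain the same rate (Valko et al., 2013; Li and Scarlett, 2022), which is optimal up to logarithms (Ma and Scarlett, 2026).

These methods keep a belief model whose size grows linearly with time. Bedi et al. (2020) asked how regret trades off against the complexity of that belief. They retain an action only if its conditional entropy exceeds a threshold, and report regret $\tilde O(T^{3/4})$ with $O(\sqrt T)$ retained points for one-dimensional actions. Other methods use $\tilde O(\gamma_T)$ inducing points (Calandriello et al., 2019) or distinct actions (Calandriello et al., 2022). Vakili et al. (2022) obtain order-optimal RKHS regret with $\tilde O(\gamma_T)$ inducing points. Each of these results concerns a particular algorithm, and none says how large the belief has to be.

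Lower bounds are difficult because a bandit learner can measure again whatever it has forgotten. Logarithmic memory is in fact enough for finite-armed bandits (Liau et al., 2018) and Lipschitz bandits (Zhu and Huang, 2025). The closest published polynomial lower bounds restrict the learner further. They present the arms in a stream (Agarwal et al., 2022), limit the number of batches (Huang et al., 2026; Lyu and Huang, 2026), or draw the samples at random (Shamir, 2014; Raz, 2016; Dagan and Shamir, 2018).

We impose no such restriction. Our contributions are as follows.

- We give an explicit stationary GP prior on which every learner needs nearly $\gamma_T$ bits to match GP-UCB. Thus a belief of size $\gamma_T$ is optimal in the worst case, among all ways of representing a belief (Theorem 3.2).
- We show that memory alone can make the difference between sublinear and linear regret (Corollary 3.3).
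- In the RKHS setting we show that the threshold is polynomially smaller than the information gain. We prove a lower bound for all learners and match it with a thresholding rule that uses at most $\tilde O(\sqrt T)$ bits for any kernel (Theorems 3.1 and 3.4).

Several tools are borrowed. Viewing blocks of rounds as players who pass short messages follows Shamir (2014) and Dagan and Shamir (2018). Lemma A.1 is a form of the Hellinger subadditivity of Jayram (2009), used for estimation by Braverman et al. (2016). The martingale step of Lemma B.2 resembles the influence bound for decision trees of O'Donnell and Servedio (2007). Algorithm 1 combines elimination (Li and Scarlett, 2022), leverage sampling (Alaoui and Mahoney, 2015), precision sampling (Andoni et al., 2011) and multilevel estimation (Giles, 2008).

## 2 Gaussian Process Bandits

**Gaussian Processes and Information Gain:** The action set $\mathcal X$ is finite, the noise is i.i.d. $\mathcal N(0,1)$, and the kernel $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ satisfies $\kappa(x,x)\le1$. We write $f=\langle\phi(\cdot),\theta\rangle$ and consider two settings.

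- In the *Bayesian setting*, $\theta\sim\mathcal N(0,I)$, so that $f\sim GP(0,\kappa)$. Regret means $\mathbb E\,\mathbf{Reg}_T$, averaged over $f$.
- In the *RKHS setting*, regret means the supremum of $\mathbb E\,\mathbf{Reg}_T$ over $\|\theta\|\le1$.

For actions $x_1,\dots,x_n$, with repetition allowed, let $G=\sum_j\phi(x_j)\phi(x_j)^\top$. The posterior variance and the posterior covariance with $x_j$ are
$$\sigma^2(x)=\phi(x)^\top(I+G)^{-1}\phi(x),\qquad c_j(x)=\phi(x)^\top(I+G)^{-1}\phi(x_j).$$
The posterior mean is $\sum_jc_j(x)y_j$. Since $G\preceq I+G$,
$$\sum_jc_j(x)^2\le\sigma^2(x).\tag{2.1}$$
The maximum information gain is $\gamma_n=\max_{x_1,\dots,x_n}\frac12\log\det(I+G)$. The notation $\tilde O$ hides powers of $\log(2T|\mathcal X|)$.

**Belief Complexity:** A *learner with $S$ bits* carries a state in $\{0,1\}^S$ between rounds. It selects $x_t$ from the state, and forms its next state from the old state and $y_t$. Both rules may depend arbitrarily on $t$, $T$, $\kappa$ and a free random seed. Computation within a round is not charged. This is the model of Huang et al. (2026). It covers dictionaries, inducing points and sketches stored to finite precision.

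After round $T$ the learner may recommend an action $x_{T+1}$. Its *simple regret* is the expectation of $f(x^*)-f(x_{T+1})$.

**Compression Statistic:** Conditional entropy depends only on the posterior variance, so it ignores what was observed. In the RKHS setting we threshold the observed prediction error instead. Suppose $h$ rewards at $x$ have average $\bar y$ and a pilot estimate predicts $\mu_0(x)$. The *thresholded innovation* of this batch is
$$I_h=(\bar y-\mu_0(x))\,\mathbf 1\{h(\bar y-\mu_0(x))^2>\beta\}.\tag{2.2}$$
The size of the resulting dictionary is governed by
$$d_T=\min\{d\in\mathbb N,\ d\ge1:\ \gamma_{\lceil T/d\rceil}\le d\}.$$
This is the information-gain analogue of the statistical dimension in mean-square kernel regression (Yang et al., 2017). Since $\gamma_n\le n/2$, we always have $d_T\le\lceil\sqrt T\rceil$. If $\gamma_n\le n^\alpha$ for all $n$, then $d_T\le\lceil2T^{\alpha/(1+\alpha)}\rceil$.

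> **Algorithm 1: Elimination with innovation thresholding**
>
> Let $\ell=\lceil\log(2T|\mathcal X|)\rceil$, $\beta=C\ell$ and $\omega_n=C'\ell\sqrt{\gamma_n/n}$, for large absolute constants $C,C'$. Round each reward randomly to an adjacent integer, preserving its mean. Start with $\mathcal A=\mathcal X$. Run the following phase for $n=1,2,4,\dots$ until $T$ rounds have been played.
>
> 1. **Design.** Compute, without playing them, points $\bar x_1,\dots,\bar x_n$, each maximizing the posterior variance over $\mathcal A$ given the earlier ones. Let $c_j$ refer to this design.
> 2. **Pilot.** Play $\bar x_j$ exactly $n_j$ times, with the sparse weights $n_j$ of Lemma E.1, and store the reward sums. Let $\mu_0$ be the ridge estimate from these plays with penalty $d_T\|\theta\|^2$.
> 3. **Correction.** For each $h=1,2,4,\dots,n$, do the following $n/h$ times. Draw $j$ uniformly and play $\bar x_j$ for $h$ rounds. Let $\delta=I_h-I_{h/2}$, where $I_{h/2}$ uses the first half of the batch and $I_{1/2}=0$. **Only if** $\delta\ne0$, store $j$, $h$ and the two reward sums. Set $\mu=\mu_0+\sum h\,\delta\,c_j$, summed over the stored batches.
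> 4. **Elimination.** Let $\hat\mu$ be the pointwise median of $C\ell$ independent runs of step 3. Keep the $x\in\mathcal A$ with $\hat\mu(x)\ge\max_{\mathcal A}\hat\mu-2\omega_n$.

## 3 Balancing Regret and Complexity

Let $\mathcal K(\alpha,T)$ be the class of kernels on at most $T^3$ actions with $\kappa(x,x)\le1$ and $\gamma_n\le n^\alpha$ for all $n$. Our main result identifies the belief complexity of this class in both settings.

**Theorem 3.1 (Belief complexity).** *Fix $\alpha\in(0,1)$. Let $\eta=\alpha$ in the Bayesian setting and $\eta=\alpha/(1+\alpha)$ in the RKHS setting.*

1. ***(Sufficiency)*** *For every kernel in $\mathcal K(\alpha,T)$, some learner with $\tilde O(T^\eta)$ bits has regret $\tilde O(T^{(1+\alpha)/2})$.*
2. ***(Necessity)*** *For every $\epsilon\in(0,\eta)$ and all large $T$, there is a kernel in $\mathcal K(\alpha,T)$ on which every learner with at most $T^{\eta-\epsilon}$ bits has regret at least*
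$$T^{\frac{1+\alpha}2+\frac{(1-\alpha)\epsilon}{130}}.$$
*Its simple regret is at least this quantity divided by $T$.*

Necessity is proved in Appendix D, and sufficiency follows from Theorem 3.4. Table 1 compares the thresholds with earlier dictionary sizes.

| Setting | Earlier dictionary size | Bits sufficient | Bits necessary |
|---|---|---|---|
| Bayesian | $\tilde O(T^\alpha)$, by the method of Calandriello et al. (2022) | $\tilde O(T^\alpha)$ | $T^{\alpha-o(1)}$ |
| RKHS | $\tilde O(T^\alpha)$ (Vakili et al., 2022) | $\tilde O(T^{\alpha/(1+\alpha)})$ | $T^{\alpha/(1+\alpha)-o(1)}$ |

*Table 1: Worst-case belief complexity over $\mathcal K(\alpha,T)$ for regret $\tilde O(T^{(1+\alpha)/2})$.*

The hard Bayesian prior is a sum of a few independent periodic components.

**Theorem 3.2 (Regret under a periodic prior).** *For every $c_0>0$ there is $c>0$ such that the following holds for all large $T$. Let $k\ge T^{c_0}$ and $q$ be integers with $k^{36}\le q\le T/k$. There are $v\le1$, $w=O(\log^5T)$ and primes $p_1,\dots,p_w\in[q,2q]$ such that the stationary kernel*
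$$\kappa(x,x')=\frac vw\sum_{j=1}^w\mathbf 1\{x\equiv x' \ (\mathrm{mod}\ p_j)\},\qquad x,x'\in\{1,\dots,q^3\},$$
*satisfies $\gamma_n\le wq\log(1+nk/T)$ for all $n$. If $f\sim GP(0,\kappa)$, every learner with at most $q/k^{36}$ bits satisfies*
$$\mathbb P\Big\{f(x^*)-f(x_t)\ge c\sqrt{kq/T}\Big\}\ge\tfrac12\qquad\text{for every }t\le T+1.$$

The proof is in Appendix C. Here $\gamma_T=\tilde O(q)$, so the regret exceeds that of GP-UCB by a factor $\sqrt k$, up to logarithms. Taking $q=\lfloor T^{0.98}\rfloor$ and $k=\lfloor T^{0.02}\rfloor$ gives the following consequence.

**Corollary 3.3.** *For all large $T$ there is a stationary GP prior under which GP-UCB has regret $\tilde O(T^{0.99})$, while every learner with $T^{1/4}$ bits has regret $\Omega(T)$.*

Both lower bounds hide a good action by adding many small spikes to a Gaussian background. We cut time into blocks and record the learner's state after each block. Because measurements are noisy, this short record is sensitive to few individual spikes, even if the learner concentrates its samples (Lemma B.2). Because a block rarely measures two spikes accurately, their joint effect on it is nearly the sum of their individual effects (Lemma B.3). It follows that the spikes barely change the law of the record.

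The matching upper bounds hold for every kernel.

**Theorem 3.4 (Regret of compressed learners).** *For every kernel, regret $\tilde O(\sqrt{T(1+\gamma_T)})$ is attained*

1. *in the Bayesian setting, with $\tilde O(1+\gamma_T)$ bits;*
2. *in the RKHS setting, by Algorithm 1, with $\tilde O(d_T)$ bits.*

The proof is in Appendix E. Statement 1 is the method of Calandriello et al. (2022), and we only add the Bayesian analysis at finite precision. Statement 2 explains why the settings differ. A pilot on $\tilde O(d_T)$ points leaves an RKHS function with total squared residual $\tilde O(d_T)$ over the whole design, so few batches pass the test (2.2). A GP sample need not have such a small residual.

## 4 Conclusions

We found the exact memory exponent needed to preserve the $\sqrt{T\gamma_T}$ regret rate under polynomial information gain. For GP samples, the worst-case belief complexity is the information gain. For RKHS functions it is the smaller quantity $d_T$. In neither case can adaptivity make up for missing memory.

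The thresholds are worst-case statements. The hard kernels depend on $T$, and particular kernels can be much easier. We did not optimize the constant $1/130$, and the exact regret below the thresholds remains open. Algorithm 1 is small in the state it keeps between rounds, but it uses more workspace to recompute its design.

## References

- A. Agarwal, S. Khanna, P. Patil (2022). A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*.
- A. Alaoui, M. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.
- A. Andoni, R. Krauthgamer, K. Onak (2011). Streaming algorithms via precision sampling. *FOCS*.
- A. S. Bedi, D. Peddireddy, V. Aggarwal, B. Sadler, A. Koppel (2020). Regret and belief complexity trade-off in Gaussian process bandits via information thresholding. arXiv:2003.10550.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
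- D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco (2019). Gaussian process optimization with adaptive sketching: scalable and no regret. *COLT*.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco (2022). Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. *ICML*.
- Y. Dagan, O. Shamir (2018). Detecting correlations with little memory and communication. *COLT*.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- R. Huang, Z. Lyu, X. Zhu, Z. Huang (2026). Few batches or little memory, but not both. arXiv:2603.13742.
- T. S. Jayram (2009). Hellinger strikes back. *RANDOM*.
- Z. Li, J. Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- D. Liau, E. Price, Z. Song, G. Yang (2018). Stochastic multi-armed bandits in constant space. *AISTATS*.
- Z. Lyu, Z. Huang (2026). Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.
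- C. Ma, J. Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- R. O'Donnell, R. Servedio (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.*
- R. Raz (2016). Fast learning requires good memory. *FOCS*.
- O. Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- S. Vakili, J. Scarlett, D. Shiu, A. Bernacchia (2022). Improved convergence rates for sparse approximation methods in kernel-based learning. *ICML*.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
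- Y. Yang, M. Pilanci, M. Wainwright (2017). Randomized sketches for kernels. *Ann. Statist.*
- X. Zhu, Z. Huang (2025). Lipschitz bandits in optimal space. *ICLR*.

# Appendix

## A Preliminaries

In Appendices A–D, $T$ is large and $b=\lceil\log T\rceil$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(T^{-C})$ for every $C$, uniformly over learners and mean functions. A sum of polynomially many negligible terms is negligible. By Cauchy–Schwarz, so is the contribution of a negligible event to the mean of a variable with polynomially bounded second moment.

We use two standard inequalities. If a martingale $X_t$ starts at zero and has conditionally Gaussian increments with accumulated conditional variance $V_t$, then
$$\mathbb P\{\exists t:\ V_t\le v,\ |X_t|\ge y\sqrt v\}\le2e^{-y^2/2}.\tag{A.1}$$
If a kernel has rank at most $D$ and diagonal at most $v$, concavity of the logarithm gives
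$$\gamma_n\le\tfrac D2\log(1+nv/D).\tag{A.2}$$
We also use that $\gamma_n$ is subadditive in the kernel, and that $\log(1+y)\le y^\alpha/\alpha$.

Define $\rho(y)=y^2/(1+|y|)$. This function is even and convex, and it satisfies
$$\rho(y)\le\min(y^2,|y|),\qquad \rho(y+y')\le2\rho(y)+2\rho(y'),\qquad\rho(cy)\le|c|\rho(y)\ \text{ for }|c|\le1.$$
For $y>-1$ we also have $\rho(y)\le2(y-\log(1+y))$.

**Lemma A.1.** *Let $P,Q$ be equivalent laws of a finite-valued sequence $(z_1,\dots,z_N)$, and let $1+\nu_j=Q(z_j\mid z_{<j})/P(z_j\mid z_{<j})$. Then $\|P-Q\|_1^2\le16\sum_j\mathbb E_P\rho(\nu_j)$.*

*Proof.* Let $\varphi(y)=y/(1+y)$. For $y>0$ and $\nu>-1$,
$$\varphi(y+y\nu)-\varphi(y)-\varphi'(y)y\nu=-\frac{y^2\nu^2}{(1+y)^2(1+y+y\nu)}\ge-\frac{\nu^2}{2+\nu}\ge-2\rho(\nu),$$
where we used $1+y+y\nu\ge\min(1,y)(2+\nu)$. Put $D_j=\prod_{i\le j}(1+\nu_i)$. Each $\nu_j$ has conditional mean zero, so $\mathbb E\varphi(D_N)\ge\frac12-2\sum_j\mathbb E\rho(\nu_j)$. The identity at $y=1$ gives $\mathbb E\varphi(D_N)=\frac12-\frac14\mathbb E\frac{(D_N-1)^2}{1+D_N}$. Finally, $(\mathbb E|D_N-1|)^2\le2\,\mathbb E\frac{(D_N-1)^2}{1+D_N}$ by Cauchy–Schwarz. ∎

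## B Hiding a Signal from a Small Belief

### B.1 Definitions

Fix $c_0>0$. Let $k\ge T^{c_0}$ and $M,m,S$ be positive integers. Set
$$N=k^{11},\qquad s^2=\frac M{k^{10}m},\qquad\text{and assume}\quad S\le\frac M{k^{36}},\quad s\le1,\quad Nm\le T^2.\tag{B.1}$$

Let $\mathcal Y$ be a set of at most $T^3$ *sites*. Under the mean function $g$, a query at site $x$ returns $g(x)$ plus independent $\mathcal N(0,1)$ noise. A *block learner* is a deterministic procedure that makes $N$ blocks of $m$ adaptive queries. Its memory within a block is unlimited. Block $j$ ends with a state $z_j\in\{0,1\}^S$, and block $j+1$ depends on the past only through $z_j$. We write $\pi_g$ for the law of $z=(z_1,\dots,z_N)$.

Let $H:\mathcal Y\to\{0,1,\dots,T\}$ be a random function and let $(u_x)_{x\in\mathcal Y}$ be unit vectors. Assume the following.

- **(H1)** $\mathbb EH(x)^2\le4/M$ for every $x$. In particular $\mathbb EH(x)\le4/M$.
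- **(H2)** $\mathbb E\big(\sum_{x\in A}H(x)^2-1\big)_+\le20bk^{-12}$ whenever $|A|\le2Mk^{-6}$.
- **(H3)** $\langle u_x,u_{x'}\rangle^2\le b^2/(k^{27}M)$ whenever $x\ne x'$.

Let $\psi\sim\mathcal N(0,I)$ be independent of $H$, and define the background $g_\psi(x)=sb^2\langle u_x,\psi\rangle$.

**Proposition B.1.** *Every block learner satisfies $\mathbb E_{\psi,H}\|\pi_{g_\psi+sH}-\pi_{g_\psi}\|_1=\tilde O(k^{-1/2})$.*

For a stretch of queries made under $g$, define the *load* and *score* of a site by
$$\lambda_x=s^2\,\#\{t:x_t=x\},\qquad Z_x=s\sum_{t:\,x_t=x}(y_t-g(x)).$$
The loads sum to $Mk^{-10}$ over one block and to $kM$ over the whole run.

A single spike can be absorbed into the background. Fix $x$ and $a\in[0,1]$, and put $\psi'=\psi+ab^{-2}u_x$. We use two facts about this shift.

- **(F1)** The density of the law of $\psi'$ relative to that of $\psi$ is at most 2, outside an event that is negligible under both laws.
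- **(F2)** The functions $g_\psi+as\mathbf 1_x$ and $g_{\psi'}$ agree at $x$. Given $\psi$, the likelihood ratio of the whole run under them is $1+\tilde O(k^{-13})$, outside an event that is negligible under both.

To verify these, suppose the squared mean shifts in an adaptive Gaussian experiment always sum to at most $\iota$. Under either law, the log-likelihood ratio is within $\iota/2$ of a Gaussian martingale with accumulated variance at most $\iota$. By (A.1), its absolute value exceeds $b\sqrt\iota+\iota/2$ with negligible probability. In (F1) we may take $\iota=b^{-4}$. In (F2), condition (H3) gives $\iota=kM\cdot b^2/(k^{27}M)=b^2k^{-26}$.

### B.2 Technical Lemmas

The first lemma shows that $z$ is sensitive to few single spikes.

**Lemma B.2.** *Let $\Delta_x=\mathbb E_\psi\|\pi_{g_\psi+s\mathbf 1_x}-\pi_{g_\psi}\|_1$. Then $\sum_x\Delta_x=\tilde O(Mk^{-12})$.*

*Proof.* Here loads and scores refer to the whole run. Call the first $\lfloor s^{-2}\rfloor$ queries at each site *early*. Let $\lambda^\circ_x\le1$ and $Z^\circ_x$ be their load and score. For $a\in[0,1]$ put
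$$V_x^a=(Z_x-Z_x^\circ)+(1-a)(Z_x^\circ Z_x-\lambda_x^\circ).$$
For a statistic $V$, write $[V]_g=\sum_\zeta|\mathbb E_g[V\mathbf 1\{z=\zeta\}]|$. Scores are always computed relative to the mean function in the subscript.

*Step 1: interpolation.* Along the path $g+as\mathbf 1_x$, the log-density of the answers has derivative $Z_x$ in $a$, and $Z^\circ_x$ has derivative $-\lambda_x^\circ$. Therefore
$$\frac{d}{da}\,\mathbb E_{g+as\mathbf 1_x}\big[(1+(1-a)Z^\circ_x)\mathbf 1\{z=\zeta\}\big]=\mathbb E_{g+as\mathbf 1_x}\big[V^a_x\mathbf 1\{z=\zeta\}\big].$$
Integrating over $a$ and summing absolute values over $\zeta$ gives
$$\|\pi_{g+s\mathbf 1_x}-\pi_g\|_1\le[Z_x^\circ]_g+\int_0^1[V^a_x]_{g+as\mathbf 1_x}\,da.\tag{B.2}$$

*Step 2: bounds under a common mean.* We claim that for every $g$ and $a$,
$$\sum_x\mathbb E_g|V_x^a|\le3kM,\qquad\sum_x\big([V_x^a]_g+[Z_x^\circ]_g\big)=\tilde O(Mk^{-12}).\tag{B.3}$$
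Each of $Z_x$, $Z_x^\circ$ and $Z_x-Z_x^\circ$ has second moment at most $\mathbb E\lambda_x$. Hence $\mathbb E|Z^\circ_xZ_x|\le\mathbb E\lambda_x$. The difference $Z_x-Z_x^\circ$ vanishes unless $\lambda_x>1$, so Cauchy–Schwarz and Markov's inequality give $\mathbb E|Z_x-Z^\circ_x|\le\mathbb E\lambda_x$. This proves the first bound.

For the second, choose signs $\varepsilon_x(\zeta)$ such that $[V_x^a]_g=\mathbb E_g[\varepsilon_x(z)V_x^a]$. Put $X^\zeta=\sum_x\varepsilon_x(\zeta)V_x^a$. Then
$$\sum_x[V_x^a]_g\le\mathbb E_g\max_\zeta X^\zeta.$$
For fixed $\zeta$, the running value of $X^\zeta$ is a martingale. Stop it when some $|Z^\circ_x|$ exceeds $b$. By (A.1), stopping changes the expectation negligibly.

Before stopping, a query with noise $\xi$ adds $cs\xi+c's^2(\xi^2-1)$, with predictable $|c|\le2b$ and $|c'|\le1$. The Gaussian and chi-square moment generating functions then give $\mathbb Ee^{yX^\zeta}\le\exp(O(y^2b^2kM))$ for the stopped martingale and $0\le y\le1/8$. There are at most $2^{NS}$ values of $\zeta$. With $y=\frac18\sqrt{NS/(kM)}$ we obtain
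$$\mathbb E\max_\zeta X^\zeta\le NS/y+O(yb^2kM)+\mathrm{negl}=\tilde O(\sqrt{kM\cdot NS})=\tilde O(Mk^{-12}).$$
The same argument applies to $Z_x^\circ$, whose increments are $s\xi$ or 0.

*Step 3: returning to a common mean.* The mean function in the integral in (B.2) depends on $x$. By (F2), $V_x^a$ is the same function of the answers under $g_\psi+as\mathbf 1_x$ and under $g_{\psi'}$, and
$$[V_x^a]_{g_\psi+as\mathbf 1_x}\le[V_x^a]_{g_{\psi'}}+\tilde O(k^{-13})\,\mathbb E_{g_{\psi'}}|V_x^a|+\mathrm{negl}.$$
The right side is a nonnegative, polynomially bounded function of $\psi'$. By (F1), its expectation is at most twice that with $\psi$ in place of $\psi'$, plus a negligible term. Sum over $x$ and apply (B.2) and (B.3). ∎

The next lemma shows that spikes act almost additively within a block. Fix a block, its incoming state, a mean $g$ and a value of $H$. From now on, loads and scores refer to this block, and scores are relative to $g$.

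Let $P$, $Q$ and $Q_x$ be the laws of the block's answers under $g$, $g+sH$ and $g+s\mathbf 1_x$. The densities of $Q$ and $Q_x$ relative to $P$ are
$$L=\exp\sum_x\big(H(x)Z_x-\tfrac12H(x)^2\lambda_x\big),\qquad L_x=\exp\big(Z_x-\tfrac12\lambda_x\big).$$
With $\lambda_0=k^{-4}$, define
$$W=\sum_xH(x)(L_x-1),\qquad R=L-1-W,$$
$$U=\sum_xH(x)^2\min(1,\lambda_x/\lambda_0),\qquad B=\{U\ge2\}.$$

**Lemma B.3.** *We have*
$$\mathbb E_P\rho(R)\le\tilde O(k^{-2})\,\mathbb E_P\sum_xH(x)^2\lambda_x+O(1)\Big(\mathbb E_P[U\mathbf 1_B]+\sum_xH(x)\,Q_x(B,\lambda_x\ge\lambda_0)\Big)+\mathrm{negl}.$$

*Proof.* Consider only sites with $H(x)\ge1$. At any time, call such a site *heavy* if $\lambda_x\ge\lambda_0$ and *light* otherwise. Let $r$ be the number of heavy sites, and put
$$Y=\sum_{\rm light}H(x)Z_x,\qquad\Lambda=\sum_{\rm light}H(x)^2\lambda_x.$$
Then $U=\sum_{\rm heavy}H(x)^2+\Lambda/\lambda_0$, and $U$ is nondecreasing in time.

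*Step 1: a good event.* Let $\mathcal G_t$ be the event that, after $t$ answers,
$$|Z_x|\le b\sqrt{\lambda_x}\ \text{ for all light }x,\qquad|Y|\le b\sqrt{(r+1)\Lambda}.$$
We claim that, up to negligible probability, $\mathcal G_t$ holds at all times under $P$ and under each $Q_x$. Under $Q$, it holds at all times at which $U<2$.

Fix a candidate set $A$ of heavy sites. Under any of these laws, $\sum_{x\notin A}H(x)Z_x$ minus its drift is a Gaussian martingale. Its accumulated variance takes at most $T^4$ nonzero values. By (A.1), the probability that it ever exceeds $\frac b2\sqrt{|A|+1}$ times the square root of that variance, in absolute value, is at most $2T^4e^{-b^2(|A|+1)/8}$. The sum of these bounds over all $A\subseteq\mathcal Y$ is negligible. Single scores are handled in the same way.

It remains to bound the drifts. Under $Q_x$ with $x$ light, $Z_x$ has drift $\lambda_x\le\sqrt{\lambda_x}$ and $Y$ has drift $H(x)\lambda_x\le\sqrt\Lambda$. The other scores have no drift. Under $Q$ with $U<2$, we have $\Lambda<2\lambda_0\le1$. So a light score has drift $H(x)\lambda_x\le\sqrt{\lambda_x}$, and $Y$ has drift $\Lambda\le\sqrt\Lambda$. This proves the claim.

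Write $\mathcal G=\mathcal G_m$. On $\mathcal G$, every light site has $L_x-1=Z_x+O(b^2\lambda_x)$. Hence
$$\sum_{\rm light}H(x)(L_x-1)=Y+O(b^2\Lambda).\tag{B.4}$$
Since $|W|\le\sum_xH(x)(1+L_x)$, the claim shows that $\mathbb E_P[|W|;\mathcal G^c]$ is negligible. It also shows that $Q(\mathcal G^c\cap B^c)$ is negligible, and therefore so is $\mathbb E_P[|R|;\mathcal G^c\cap B^c]$.

*Step 2: the event $\mathcal G\cap B^c$.* Here $\Lambda<2\lambda_0$. There is at most one heavy site $x_0$, and it has $H(x_0)=1$. The light sites contribute to $L$ the factor
$$L'=e^{Y-\Lambda/2}=1+Y+O(b^2\Lambda)=1+O(b\sqrt{\lambda_0}).$$
By (B.4), $R=(L_{x_0}-1)(L'-1)+O(b^2\Lambda)$, where the first term is absent if no site is heavy. Thus
$$\rho(R)\le O(b\sqrt{\lambda_0})\sum_{x:H(x)\ge1}\rho(L_x-1)+O(b^4\lambda_0\Lambda).$$
Moreover $\mathbb E_P\rho(L_x-1)\le2\mathbb E_P[L_x-1-\log L_x]=\mathbb E_P\lambda_x$. This gives the first term of the lemma.

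*Step 3: the event $B$.* Here we use $\rho(R)\le L+1+|W|$. On $\mathcal G\cap B$, the bounds $r\le U$ and $\Lambda\le\lambda_0U$, together with (B.4), give
$$1+|W|\le O(U)+\sum_{\rm heavy}H(x)L_x.$$
The expectation of this over $B$ has the required form. It remains to bound $\mathbb E_P[L\mathbf 1_B]=Q(B)$.

Let $\tau$ be the first query after which $U\ge2$. The first $t-1$ answers determine the site of query $t$, so they determine the event $\{\tau=t\}$. On $\{\tau=t\}\cap\mathcal G_{t-1}$, the argument of Step 2 applies at time $t-1$. It shows that at that time $L\le2+2\sum_{\rm heavy}L_x$. Consequently
$$Q(\tau=t,\mathcal G_{t-1})\le2P(\tau=t)+2\sum_xH(x)\,Q_x(\tau=t,\lambda_x\ge\lambda_0).$$
Summing over $t$ and using Step 1 gives
$$Q(B)\le2P(B)+2\sum_xH(x)Q_x(B,\lambda_x\ge\lambda_0)+\mathrm{negl}.\qquad∎$$

### B.3 Proof of Proposition B.1

Apply Lemma A.1 to $\pi_{g_\psi}$ and $\pi_{g_\psi+sH}$. For block $j$ we have $\nu_j=\mathbb E[W+R\mid z_{\le j},\psi,H]$, where the run takes place under $g_\psi$. That run is independent of $H$. By convexity of $\rho$,
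$$\mathbb E\rho(\nu_j)\le\frac8M\sum_x\mathbb E\big|\mathbb E[L_x-1\mid z_{\le j},\psi]\big|+2\,\mathbb E\rho(R).\tag{B.5}$$
We show that the right side is $\tilde O(k^{-12})$.

Call *hybrid $x$* the experiment in which the blocks before $j$ use $g_\psi$ and block $j$ uses $g_\psi+s\mathbf 1_x$. Compare it with the experiment that uses $g_\psi+s\mathbf 1_x$ throughout. Given $z_{<j}$, block $j$ has the same law in both. So the two joint laws of $z_{<j}$ and the answers in block $j$ are at $L^1$ distance at most $\Delta_x$, on average over $\psi$.

*The linear term.* The summand in (B.5) is the average $L^1$ distance between the laws of $z_{\le j}$ under hybrid $x$ and under $g_\psi$. By the triangle inequality it is at most $2\Delta_x$. By Lemma B.2, the first term of (B.5) is $\tilde O(k^{-12})$.

*The first term of Lemma B.3.* By (H1), its average is at most $\tilde O(k^{-2})\cdot(4/M)\cdot Mk^{-10}=\tilde O(k^{-12})$.

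*The second term.* For any loads in a block, the vector $(\min(1,\lambda_x/\lambda_0))_x$ lies in $[0,1]^{\mathcal Y}$ and has sum at most $Mk^{-6}$. It is therefore a convex combination of indicators of sets of size at most $\lceil Mk^{-6}\rceil$. Convexity and (H2) give, for all loads,
$$\mathbb E_H[U\mathbf 1_B]\le2\,\mathbb E_H(U-1)_+\le40bk^{-12}.\tag{B.6}$$

*The third term.* Define a function of the loads by $F_x=\mathbf 1\{\lambda_x\ge\lambda_0\}\,\mathbb E_H[H(x)\mathbf 1_B]$. Then $0\le F_x\le4/M$, and $\sum_xF_x\le40bk^{-12}$ by (B.6). The average of the third term is $\sum_x\mathbb E_{\text{hybrid }x}F_x$. The comparison above, followed by (F2) and (F1), gives
$$\mathbb E_{\text{hybrid }x}F_x\le\mathbb E_\psi\mathbb E_{g_\psi+s\mathbf 1_x}F_x+\frac{4\Delta_x}M\le4\,\mathbb E_\psi\mathbb E_{g_\psi}F_x+\frac{4\Delta_x}M+\mathrm{negl}.$$
By Lemma B.2, the sum over $x$ is $\tilde O(k^{-12})$.

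Summing over the $N=k^{11}$ blocks gives $\sum_j\mathbb E\rho(\nu_j)=\tilde O(1/k)$. Lemma A.1 and Jensen's inequality finish the proof. ∎

In both applications we condition on the learner's seed, which makes it deterministic. To study round $t\le T+1$, we freeze its state after round $t-1$ and fill the remaining blocks with dummy queries. Then $x_t$ is a function of $z_N$.

## C Proof of Theorem 3.2

*The prior.* Put
$$K=q^3,\qquad M=q,\qquad w=\big\lceil b^4(2\log K-\tfrac12\log k)\big\rceil,\qquad\tau=\sqrt w/b^2,\qquad m=w\lceil T/N\rceil.$$
Define $N$ and $s$ by (B.1), and let $v=s^2b^4$. Since $N\le T$,
$$\frac{kq}{2T}\le s^2w=v\tau^2\le\frac{kq}T\le1.\tag{C.1}$$
Thus (B.1) holds and $v\le kq/T\le1$.

For large $T$ the interval $[q,2q]$ contains $w$ distinct primes $p_j$. The sites are the pairs $(j,r)$, with $r$ a residue modulo $p_j$. Action $x$ *uses* the $w$ sites $(j,x\bmod p_j)$. Let $\psi$ have one standard Gaussian coordinate per site, and put
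$$\Theta(x)=\frac1{\sqrt w}\sum_j\psi_{(j,\,x\bmod p_j)},\qquad f=\sqrt v\,\Theta.$$
Then $f\sim GP(0,\kappa)$. The rank of $\kappa$ is at most $2wq$, so (A.2) gives the stated bound on $\gamma_n$.

*Reduction to a block learner.* Let the vectors $u_y$ be the standard basis. Then (H3) holds and $g_\psi=\sqrt v\,\psi$. Query the $w$ sites used by $x$, add the answers and divide by $\sqrt w$. The result is distributed as $f(x)+\mathcal N(0,1)$. So a block learner can simulate the bandit learner, running $\lceil T/N\rceil$ rounds per block.

Let $i$ be a uniformly random action and let $H$ be the indicator of its sites. By the Chinese remainder theorem, $i$ uses a given site with probability at most $2/q$, and two given sites with probability at most $2/q^2$. This gives (H1). For $J=\sum_{y\in A}H(y)$ we have $\mathbb E(J-1)_+\le\mathbb EJ(J-1)\le2|A|^2/q^2$, which gives (H2).

Let $\mathbb P_i$ be the law of the experiment in which $\psi$ is shifted by $b^{-2}$ on the sites of $i$. This shift adds $sH$ to $g_\psi$. Without the shift, $x_t$ is independent of $i$. Proposition B.1 therefore gives
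$$\frac1K\sum_i\mathbb P_i(x_t=i)\le\frac1K+\tilde O(k^{-1/2})=\tilde O(k^{-1/2}).$$

*Returning to the prior.* The shift has norm $\tau$, and $d\mathbb P/d\mathbb P_i=\exp(-\tau\Theta(i)+\tau^2/2)$. Since $Ke^{-\tau^2/2}\le k^{1/4}$,
$$\mathbb P(\Theta(x_t)\ge\tau)=\sum_i\mathbb P(x_t=i,\ \Theta(i)\ge\tau)\le e^{-\tau^2/2}\sum_i\mathbb P_i(x_t=i)=\tilde O(k^{-1/4}).$$

Distinct actions differ by less than $q^3$, so they share at most two sites. Their correlation is thus at most $2/w$. Slepian's inequality states that, at fixed variances, raising correlations makes a centered Gaussian maximum stochastically smaller. Compare $\Theta$ with $\sqrt{2/w}\,\chi_0+\sqrt{1-2/w}\,\chi_x$, where the $\chi$'s are independent standard Gaussians. This gives $\max_x\Theta(x)\ge(1-o(1))\sqrt{2\log K}$ with probability tending to one.

Since $\log k\ge\frac{c_0}3\log K$, this lower bound exceeds $(1+c')\tau$ for some $c'>0$ depending only on $c_0$. Hence $f(x^*)-f(x_t)\ge c'\tau\sqrt v$ with probability tending to one, uniformly in $t$. The theorem follows from (C.1). ∎

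## D Proof of Theorem 3.1

Statement 1 follows from Theorem 3.4 and the bound on $d_T$ in Section 2. For statement 2, let $k=\lceil T^{\epsilon/64}\rceil$.

### D.1 Bayesian Setting

Apply Theorem 3.2 with $q=\lfloor(T/k)^\alpha/b^6\rfloor$. For large $T$ we have $q/k^{36}\ge T^{\alpha-\epsilon}$ and $\gamma_n\le wq(nk/T)^\alpha/\alpha\le n^\alpha$. In every round, and for the recommendation, the expected gap is at least
$$\tfrac c2\sqrt{kq/T}=\Omega\big(b^{-3}k^{(1-\alpha)/2}T^{(\alpha-1)/2}\big).$$
For large $T$ this exceeds $T^{(\alpha-1)/2+(1-\alpha)\epsilon/130}$. ∎

### D.2 RKHS Setting

The background must now fit in the unit ball, so we give it a much smaller dimension than the signal. Set
$$M=\big\lfloor\alpha T^{\frac\alpha{1+\alpha}}k^{-27}\big\rfloor,\quad D=k^{27}M,\quad w=\Big\lfloor\sqrt{\tfrac{\alpha(T/k)^\alpha}{2M}}\Big\rfloor,\quad q=wM,\quad K=q^3,\quad m=\lceil T/N\rceil.$$
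For large $T$ we have $w\ge k^6$, $K\le T^3$ and $M/k^{36}\ge T^{\alpha/(1+\alpha)-\epsilon}$. Also $kM/(2T)\le s^2\le kM/T\le1$. Thus (B.1) holds.

Call the elements of $[w]\times[q]$ *points*. A *word* is a set containing one point from each of the $w$ columns $\{j\}\times[q]$.

**Lemma D.1.** *There is a list of $K$ words, together with $K$ unit vectors in $\mathbb R^D$ satisfying (H3), such that:*

1. *each point lies in at most $2K/q$ words, and each pair of points lies in at most $2K/q^2$ words;*
2. *any $a\le M$ of the words cover at least $a(w-b)$ points.*

*Proof.* Draw the words independently and uniformly. By the Chernoff bound, property 1 fails with probability at most $2(wq)^2e^{-q/3}$.

For property 2, expose the $aw$ points of $a$ given words one at a time. Each repeats an earlier point with conditional probability at most $a/q\le1/w$. The probability of at least $ab$ repeats is at most $\binom{aw}{ab}w^{-ab}\le(e/b)^{ab}$. The union bound $\sum_{a\ge1}K^a(e/b)^{ab}$ tends to zero.

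Finally, independent uniform vectors in $\{\pm D^{-1/2}\}^D$ violate (H3) with probability at most $2K^2e^{-b^2/2}$, by Hoeffding's inequality. ∎

The actions, which are also the sites, are these $K$ words. Let $H_i(x)=|i\cap x|$, and let $H=H_i$ for a uniformly random word $i$.

*Checking (H1) and (H2).* Property 1 gives $\mathbb EH(x)\le2/M$ and $\mathbb EH(x)(H(x)-1)\le2/M^2$. Hence (H1) holds.

Now let $|A|=a\le2Mk^{-6}$. Write $\deg(p)$ for the number of words of $A$ that contain the point $p$. Let $J$ count the points of $i$ with $\deg(p)\ge1$. Then
$$\sum_{x\in A}H(x)^2=J+\sum_{p\in i}(\deg(p)-1)_++\sum_{x\in A}H(x)(H(x)-1).$$
Property 1 gives $\mathbb E(J-1)_+\le\mathbb EJ(J-1)\le2a^2/M^2$. Property 2 says that $\sum_p(\deg(p)-1)_+\le ab$. Therefore
$$\mathbb E\Big(\sum_{x\in A}H(x)^2-1\Big)_+\le\frac{2a^2}{M^2}+\frac{2ab}{wM}+\frac{2a}{M^2}\le20bk^{-12},$$
which is (H2).

*The kernel.* Let $\mathbf e_x\in\{0,1\}^{wq}$ be the incidence vector of the word $x$. Define
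$$\phi(x)=\big(s\sqrt{2w}\,\mathbf e_x,\ 2sb^2\sqrt D\,u_x\big),\qquad\theta=\Big(\frac{\mathbf e_i}{\sqrt{2w}},\ \frac\psi{2\sqrt D}\Big).$$
Then $f=sH_i+g_\psi$, and $\|\theta\|\le1$ whenever $\|\psi\|^2\le2D$.

The first part of the kernel has rank at most $\Gamma=w^2M\le\frac\alpha2(T/k)^\alpha$ and diagonal at most $2k\Gamma/T$. The second has rank at most $D$ and diagonal $4s^2b^4D\le D^2/T$. Both diagonals tend to zero. By (A.2),
$$\gamma_n\le\frac\Gamma{2\alpha}\Big(\frac{2nk}T\Big)^\alpha+\frac D{2\alpha}\Big(\frac{nD}T\Big)^\alpha\le n^\alpha.$$
So the kernel belongs to $\mathcal K(\alpha,T)$.

*The regret.* Under $g_\psi$, the action $x_t$ is independent of $i$, so $H_i(x_t)\ge1$ with probability at most $2/M$. By Proposition B.1, this probability is $o(1)$ under $f$ as well, uniformly in $t\le T+1$.

With probability $1-o(1)$ we have $\|\psi\|^2\le2D$ and $\max_x|\langle u_x,\psi\rangle|\le b$. By Markov's inequality, we can fix such a $\psi$ and a word $i$ with two further properties. The expected fraction of rounds with $H_i(x_t)=0$ is at least $1/2$, and $\mathbb P(H_i(x_{T+1})=0)\ge1/2$. Whenever $H_i(x)=0$,
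$$f(i)-f(x)\ge s(w-2b^3)\ge sw/2=\Omega\big(\sqrt{k\Gamma/T}\big)=\Omega\big(k^{(1-\alpha)/2}T^{(\alpha-1)/2}\big).$$
This gives both bounds for large $T$. ∎

## E Proof of Theorem 3.4

Both learners below abandon their procedure and play a fixed action if they would exceed their memory budget.

### E.1 Proof of Statement 1

Round the rewards to multiples of $1/T$ and work in epochs. At the start of an epoch, let $\sigma$ be the posterior standard deviation. Let $\tilde\mu$ be the posterior mean formula applied to the rounded rewards. Select $x$ maximizing $\tilde\mu+\bar\beta\sigma$, where $\bar\beta=1+\sqrt{2\log(2|\mathcal X|T^3)}$. Play it $\lceil\sigma(x)^{-2}\rceil$ times, or until the horizon. Store $x$, the number of plays and the sum of the rounded rewards.

A completed epoch increases $\frac12\log\det(I+G)$ by at least $\frac12\log2$. So there are at most $3\gamma_T+1$ epochs. Except with probability $O(T^{-2})$, each needs $O(\ell)$ bits.

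Given the unrounded history, $f(x)$ is Gaussian with the exact posterior mean and variance. By (2.1), rounding moves that mean by at most $\sigma(x)$. Hence, with probability at least $1-T^{-2}$, we have $|f-\tilde\mu|\le\bar\beta\sigma$ everywhere at the start of every epoch.

On this event, an epoch of length $h_e$ whose action has initial standard deviation $\sigma_e$ costs at most $2\bar\beta h_e\sigma_e$. Since $h_e\sigma_e^2\le2$, Cauchy–Schwarz bounds the total by $2\bar\beta\sqrt{2T(3\gamma_T+1)}$. The exceptional events contribute $\tilde O(1)$, because $\mathbb E\max_xf(x)^2=O(\ell)$. ∎

### E.2 Proof of Statement 2

Write $d=d_T$. Only phases with $n\le T$ are started. Fix one of them and condition on the past. Let $\phi_j=\phi(\bar x_j)$ and $G=\sum_{j\le n}\phi_j\phi_j^\top$. Let $\sigma_h^2$ be the posterior variance after the first $h$ design points. Variances decrease, and $y\le\log(1+y)/\log2$ on $[0,1]$. The greedy choice therefore gives
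$$\max_{\mathcal A}\sigma_h^2\le\frac1h\sum_{j\le h}\sigma_{j-1}^2(\bar x_j)\le\frac{3\gamma_h}h.\tag{E.1}$$
After randomized rounding, the noise is centered and sub-Gaussian with variance proxy at most 2.

**Lemma E.1.** *There are integers $n_j\ge0$, of which $O(d\ell)$ are nonzero, such that $\sum_jn_j\le8n$ and $G'=\sum_jn_j\phi_j\phi_j^\top$ satisfies $G'+dI\succeq\frac12(G+dI)$.*

*Proof.* Let $l_j=\phi_j^\top(G+dI)^{-1}\phi_j$, $h=\lceil n/d\rceil$ and $V=I+\sum_{j\le h}\phi_j\phi_j^\top$. By (E.1) and the definition of $d$,
$$\sum_jl_j\le\log\det(I+G/d)\le\log\det(V+G/d)\le\log\det V+\frac{\operatorname{tr}(V^{-1}G)}d\le5\gamma_h\le5d.$$
Keep each $j$ independently with probability $p_j=\min(1,40\ell l_j)$. Set $n_j=\lceil1/p_j\rceil$ if $j$ is kept, and $n_j=0$ otherwise. The expected number kept is at most $200d\ell$, and $\mathbb E\sum_jn_j\le2n$. By Markov's inequality, each exceeds four times its bound with probability at most $1/4$.

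We use the matrix Bernstein inequality (Tropp, 2012) in the following form. If $X_j$ are independent centered symmetric matrices of order at most $n$, with $\|X_j\|\le\varrho$ and $\|\sum_j\mathbb EX_j^2\|\le\varrho$, then $\mathbb P(\|\sum_jX_j\|\ge\frac12)\le2ne^{-1/(10\varrho)}$. Apply it on the span of the $\phi_j$, with $\varrho=1/(40\ell)$, to
$$X_j=\big(\mathbf 1\{j\text{ kept}\}/p_j-1\big)(G+dI)^{-1/2}\phi_j\phi_j^\top(G+dI)^{-1/2},$$
omitting any $j$ with $\phi_j=0$. The spectral inequality fails with probability at most $1/8$. So some outcome has all three properties. ∎

The algorithm uses a fixed such choice for each design. The pilot parameter is $\theta_0=(G'+dI)^{-1}(G'\theta+\sum_j\phi_jE_j)$, where $E_j$ is the sum of the $n_j$ noise terms at $\bar x_j$. With probability at least $1-T^{-2}$, every nonzero $n_j$ satisfies $E_j^2/n_j=O(\ell)$. In that case
$$\|\theta_0-\theta\|^2_{G'+dI}\le2d+2\sum_{j:\,n_j>0}E_j^2/n_j=O(d\ell^2).$$
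Write $r_j=f(\bar x_j)-\mu_0(\bar x_j)$. Lemma E.1 then gives
$$\sum_jr_j^2=O(d\ell^2),\qquad\max_j|r_j|\le\|\theta-\theta_0\|=O(\ell).\tag{E.2}$$

**Lemma E.2.** *Condition on a pilot satisfying (E.2). One run of step 3 has $\mathbb E(\mu(x)-f(x))^2=O(\ell^2\gamma_n/n)$ for every $x\in\mathcal A$. With probability at least $1-T^{-2}$, it stores $O(d\ell^2)$ batches.*

*Proof.* Thresholding moves an average of $h$ residuals by at most $\sqrt{\beta/h}$. Hence $\mathbb E[(I_h-r_j)^2\mid j]=O(\ell/h)$. It follows that $\mathbb E[\delta^2\mid j]$ is $O(\ell/h)$ for $h\ge2$ and $O(\ell^2)$ for $h=1$.

The batches are independent. Those of size $h$ contribute variance at most
$$\frac nh\cdot h^2\cdot\frac1n\sum_jc_j(x)^2\,\mathbb E[\delta^2\mid j].$$
By (2.1), the total over the $O(\ell)$ sizes is $O(\ell^2\sigma_n^2(x))$.

The means telescope over $h$, so $\mathbb E\mu(x)=\mu_0(x)+\sum_jc_j(x)\,\mathbb E[I_n\mid j]$. By Cauchy–Schwarz and (2.1), replacing each $\mathbb E[I_n\mid j]$ by $r_j$ changes this by $O(\sqrt\ell\,\sigma_n(x))$. Finally,
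$$f(x)-\mu_0(x)-\sum_jc_j(x)r_j=\phi(x)^\top(I+G)^{-1}(\theta-\theta_0)=O(\ell\,\sigma_n(x)).$$
The first claim now follows from (E.1).

For large $C$, with probability at least $1-T^{-2}/2$, every batch or half batch of any size $h$ has its average within $\frac12\sqrt{\beta/h}$ of its mean. On this event, a batch of size $h$ at $\bar x_j$ is stored only if $hr_j^2>\beta/4$. The number of draws with this property is a sum of independent indicators. By (E.2), its mean is at most
$$\sum_h\frac nh\cdot\frac1n\sum_j\frac{4hr_j^2}\beta=O(d\ell^2).$$
The Chernoff bound gives the second claim. ∎

For large $C'$, Chebyshev's inequality shows that each run is within $\omega_n$ of $f(x)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the median is within $\omega_n$ of $f$ on all of $\mathcal A$ with probability at least $1-T^{-2}$.

Suppose these events hold in all phases. Then $x^*$ is never eliminated, and every action played in phase $n\ge2$ has gap at most $4\omega_{n/2}$. Phase $n$ lasts $\tilde O(n)$ rounds, so the regret is
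$$\tilde O(1)+\sum_{n=2,4,\dots;\ n\le T}\tilde O(\sqrt{n\gamma_n})=\tilde O\big(1+\sqrt{T\gamma_T}\big).$$

The state consists of the pilots and stored batches of all phases, a few counters, the current index and two running sums. Except with probability $\tilde O(T^{-2})$, these are $\tilde O(d)$ integers of $O(\ell)$ bits each. They determine every active set, design and estimate. Since gaps are at most 2, all the exceptional events together add $\tilde O(1)$ to the expected regret. ∎
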